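# Certified multipliers and contact sets for parabolic obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed error bounds for parabolic obstacle problems control the state and the flux, while applications often ask for the contact set and the reaction on it. We show that the first-order residuals in Damircheli's direct certificate control these quantities too. We first extend that certificate, denoted by $\eta$, to states that violate the constraint, and make it two-sided. The main result then encloses the $L^1$ error of the multiplier and the load-weighted measure of the wrongly predicted contact set between computable bounds. The constants are explicit, the coefficients may be merely measurable, and nothing is assumed about the free boundary. For Lipschitz coefficients and a positive load with integrable gradient, the bound is locally of order $\eta^{2/3}$ in every dimension. For the heat operator we also confine the free boundary to a computable layer of width $O(\eta^{2/(d+4)})$. Both exponents are optimal.

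## 1. Introduction

In melting, contact and optimal stopping, the object of interest is often the set $\mathcal C=\{u=g\}$ where the solution touches the obstacle, together with the multiplier $\lambda$ carried by it. Damircheli [1, Thm. 3.2] recently bounded the flux error of an approximate state–flux–multiplier triple $(v,\tau,\mu)$, and the energy error of the projection $\max\{v,g\}$, by a computable residual functional. That paper names three things it does not provide: control of the multiplier, control of the free boundary, and an efficiency bound.

We address all three, in the order
$$
\text{two-sided energy certificate}\Longrightarrow\text{contact certificate}\Longrightarrow\text{optimal rates}.
$$

**Main result.** Let $\psi=\partial_tg+Lg-f$ be the load, where $L$ is the elliptic operator. Let $S$ and $R$ be the constitutive and PDE residuals, and put
$$
\eta^2=\|S\|^2+\|u_0-v(0)\|_\Omega^2+\frac{c_F^2}{\alpha}\|R\|^2+2\big(\mu,(v-g)^+\big)+2\big\langle\psi^+-\mu,(g-v)^+\big\rangle .
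$$
For a feasible state this is the functional of [1]. Theorem 3.1 proves the estimate of [1] without projection, with additional contact terms on the error side, and with a reverse inequality.

Now let $P\supset\{v-g\le\delta\}$ be a predicted contact set, $\varphi$ a cutoff, and $J=\int_Q(\psi^+\mathbf 1_P-\mu)\varphi$. When the load is square integrable, Theorem 3.3 gives
$$
J-N(\varphi)\eta\ \le\ \int_{\mathcal C\triangle P}\psi^+\varphi=\int_Q|\lambda-\psi^+\mathbf 1_P|\,\varphi\ \le\ J+N(\varphi)\eta+\frac{\eta^2}{\delta},
$$
where $N(\varphi)$ is an explicit norm. The energy certificate limits the contact that $P$ misses. The balance of forces fixes the total reaction, and thereby determines how much contact $P$ predicts falsely. Theorem 3.5 gives a pointwise counterpart for the heat operator.

**Rates and attainability.** With a suitable threshold $\delta$, the upper bound tends to zero with $\eta$ (Proposition 4.1). For regular, nondegenerate data it is $O(\eta^{2/3})$ (Theorem 4.4), and this exponent cannot be raised (Proposition 4.5). Neural triples with arbitrarily small $\eta$ exist without the solution regularity and mask compatibility assumed in [1, Thm. 4.8] (Proposition 4.6).

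**Relation to prior work.** The certificate of [1] builds on the majorant of Apushkinskaya and Repin [2] and on the first-order formulation [3]. Residual estimators are studied in [4]. Error identities containing the weighted contact term $\langle\lambda,v-u\rangle$ are due to Repin and Valdman [5] for elliptic problems, and to Antil, Kaltenbach and Kirk [6] for subgradient flows, including the parabolic obstacle problem. Theorem 3.1 is of this type. Its treatment of penetration is the exact penalty idea (see [7]), and it parallels the two-phase identity in [5]. The weighted contact terms vanish at the free boundary, so they do not by themselves bound $|\mathcal C\triangle P|$.

Threshold approximations of contact sets go back to Brezzi and Caffarelli [8] and Nochetto [9]. Their argument combines an error $\epsilon$ in $L^p$ with Caffarelli's nondegeneracy in measure [10]. It yields $C\delta^{1/2}+(\epsilon/\delta)^p$, hence the exponent $p/(2p+1)\le1/2$, with an a priori constant $C$. Linear stability of contact sets under $L^1$ perturbations of the data [11, 12] does not apply here, because $S$ perturbs the equation only in $L^2(H^{-1})$. Computable barrier sets were introduced by Nochetto, Siebert and Veeser [13] for elliptic finite elements, from maximum-norm estimators. Theorem 3.5 adapts their idea to integral residuals. To our knowledge, the two-sided contact certificate and the optimal rates in terms of $\eta$ are new.

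**Outline.** Section 2 fixes the setting and Section 3 proves the certificates. Section 4 treats their size, Section 5 their finite evaluation, and Section 6 concludes. Appendix A proves two lemmas on the exact solution.

## 2. The obstacle problem and admissible triples

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with Friedrichs constant $c_F$. Put $Q=(0,T)\times\Omega$ and $Lu=-\operatorname{div}(A\nabla u)+b\cdot\nabla u+cu$. The operators $\nabla$, $\operatorname{div}$ and $D^2$ act in space. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(Q)$, and add a subscript for $L^2(\Omega)$. Set
$$
V=L^2(0,T;H_0^1(\Omega)),\qquad \widetilde W=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)),\qquad W=V\cap\widetilde W,
$$
with $\|v\|_V=\|\nabla v\|$ and $V^*$–$V$ pairing $\langle\cdot,\cdot\rangle$. The next two assumptions are those of [1] and hold throughout.

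**Assumption 2.1** (coefficients). $A=A^\top$, $b$, $\operatorname{div}b$ and $c$ are bounded and measurable, $A\ge\alpha I$ with $\alpha>0$, and $c_0:=c-\frac12\operatorname{div}b\ge0$.

**Assumption 2.2** (data). $f\in L^2(Q)$, $u_0\in L^2(\Omega)$ and $g\in\widetilde W\cap C(\overline Q)$, with $g\le0$ on the lateral boundary and $g(0)\le u_0$. The load $\psi:=\partial_tg+Lg-f$ equals $\psi^+-\psi^-$ for some $0\le\psi^\pm\in V^*$.

By [14] there is exactly one $u\in W$ with $u\ge g$ and $u(0)=u_0$ such that $\lambda:=\partial_tu+Lu-f$ satisfies
$$
\langle\lambda,w-u\rangle\ge0\qquad\text{for all }w\in V,\ w\ge g. \tag{2.1}
$$
Put $\sigma=-A\nabla u$, $z=u-g$ and $\mathcal C=\{z=0\}$. Then
$$
\partial_tz+Lz=\lambda-\psi. \tag{2.2}
$$
From Section 3.2 on we also assume the following, which makes the multiplier a function.

**Assumption 2.3** (integrable load). $\psi^+\in L^2(Q)$. Outside a closed null set $\Gamma$, $\psi^-$ is locally square integrable and $\psi^+\psi^-=0$.

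This holds whenever $\psi\in L^2(Q)$, as in all benchmarks of [1]. The set $\Gamma$ allows convex kinks of the obstacle.

**Lemma 2.4** (structure of the multiplier).

(a) $0\le\lambda\le\psi^+$ in $V^*$.

(b) Under Assumption 2.3, $\lambda=\psi^+\mathbf 1_{\mathcal C}$ a.e.

Part (a) is the Lewy–Stampacchia inequality [14]. Part (b) is classical when $z$ has two weak derivatives; see [15] for nondegenerate elliptic problems with measurable coefficients. Both parts are proved in Appendix A.

We shall use the chain rule
$$
\langle\partial_ty,\beta(y)\varphi\rangle=-\int_Q\Big(\int_0^y\beta(s)\,ds\Big)\partial_t\varphi \tag{2.3}
$$
for $y\in\widetilde W$, Lipschitz $\beta$, and Lipschitz $\varphi$ with compact support in $Q$. It follows by mollifying $y$.

**Definition 2.5** (admissible triple). A triple $(v,\tau,\mu)\in W\times L^2(Q)^d\times L^2(Q)$ is *admissible* if

- (A1) $\partial_tv+\operatorname{div}\tau\in L^2(Q)$;
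- (A2) $\mu\ge0$;
- (A3) $\mu\mathbf 1_{\{v<g\}}\le\psi^+$.

It is *capped* if moreover $\mu\le\psi^+$.

Condition (A3) is void for feasible states, so every projected triple of [1] is admissible. If $\psi^+\in L^2(Q)$, replacing $\mu$ by $\min\{\mu,\psi^+\}$ caps a triple and does not increase $|\lambda-\mu|$.

## 3. A posteriori certificates for state, multiplier and contact set

### 3.1. The energy certificate without projection

For an admissible triple put $y=v-g$, $y^\pm=\max\{\pm y,0\}$, $e=u-v=z-y$ and $e_\sigma=\sigma-\tau$. Since $g\le0$ on the lateral boundary, $y^-$ and $\widehat v:=\max\{v,g\}=v+y^-$ belong to $V$. The computable quantities are
$$
R=f-\partial_tv-\operatorname{div}\tau-b\cdot\nabla v-cv+\mu,\qquad S=A^{-1/2}\tau+A^{1/2}\nabla v,
$$
$$
\rho_c^2=(\mu,y^+)+\langle\psi^+-\mu,y^-\rangle,\qquad \mathcal D=\|S\|^2+\|u_0-v(0)\|_\Omega^2+2\rho_c^2,
$$
$$
\ell=c_F\alpha^{-1/2}\|R\|,\qquad\eta^2=\mathcal D+\ell^2 .
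$$
The error quantities are $F=\|A^{-1/2}e_\sigma\|^2$, $G=\|A^{1/2}\nabla e\|^2$,
$$
\mathcal K=\langle\lambda,\widehat v-u\rangle+\langle\psi^+-\lambda,y^-\rangle+(\mu,z)+(c_0e,e),\qquad\mathcal E=F+\|e(T)\|_\Omega^2+2\mathcal K.
$$
Every summand of $\rho_c^2$ and $\mathcal K$ is nonnegative, by (A2), (A3), (2.1) and Lemma 2.4(a).

**Theorem 3.1** (two-sided energy certificate). *Every admissible triple satisfies*
$$
\mathcal E+(\sqrt G-\ell)^2\le\eta^2\le\mathcal E+(\sqrt G+\ell)^2. \tag{3.1}
$$
*For each $\theta\in(0,1]$,*
$$
F+(1-\theta)G+\|e(T)\|_\Omega^2+2\mathcal K\le\mathcal D+\ell^2/\theta. \tag{3.2}
$$
*Moreover,*
$$
\sqrt F\le\eta,\qquad\sqrt G\le2\eta,\qquad\max_{0\le t\le T}\|e(t)\|_\Omega\le\eta. \tag{3.3}
$$

*Proof.* *Step 1 (energy identity).* This step follows [1]. By the definitions,
$$
\partial_te+\operatorname{div}e_\sigma+b\cdot\nabla e+ce-(\lambda-\mu)=R,\qquad A^{-1/2}e_\sigma+A^{1/2}\nabla e=-S. \tag{3.4}
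$$
Pair the first equation with $2e$ and add the squared norm of the second. The terms $2(e_\sigma,\nabla e)$ cancel, leaving
$$
F+G+\|e(T)\|_\Omega^2+2(c_0e,e)-2\langle\lambda-\mu,e\rangle=\|S\|^2+\|e(0)\|_\Omega^2+2(R,e).
$$

*Step 2 (contact terms).* From $-e=(\widehat v-u)-y^-$ and $e=z-y^++y^-$ we get
$$
-\langle\lambda-\mu,e\rangle=\langle\lambda,\widehat v-u\rangle+\langle\psi^+-\lambda,y^-\rangle+(\mu,z)-\rho_c^2 .
$$
Hence $\mathcal E+G=\mathcal D+2(R,e)$.

*Step 3 (bounds).* Friedrichs' inequality gives $|(R,e)|\le\ell\sqrt G$. This proves (3.1) and, with Young's inequality, (3.2). The first two bounds in (3.3) follow from (3.1) and $\ell\le\eta$. For the third, repeat the argument on $(0,t)$. The summands of $\mathcal K$ and $\eta^2$ remain nonnegative on any time interval $I$; for the first summand of $\mathcal K$, test (2.1) with $u+\mathbf 1_I(\widehat v-u)$. Thus restriction to $(0,t)$ does not increase $\eta$. ∎

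Applying (3.2) to a projected triple and discarding $\mathcal K$ gives [1, Thm. 3.2]. By (3.4), $\ell$ is the graph-norm part of the error, so the right inequality in (3.1) is an efficiency bound.

### 3.2. The contact certificate

Assumption 2.3 is now in force. Since $\lambda z=0$, we have $\langle\lambda,\widehat v-u\rangle=(\lambda,y^+)$. Therefore
$$
(\lambda,y^+)+(\psi^+-\lambda,y^-)\le\tfrac12\eta^2,\qquad(\mu,y^+)+(\psi^+-\mu,y^-)\le\tfrac12\eta^2, \tag{3.5}
$$
and all four integrands are nonnegative.

A *cutoff* is a function $\varphi\in V\cap H^1(Q)$ with $0\le\varphi\le1$. Put
$$
N(\varphi)=\|\varphi(0)\|_\Omega+\|\varphi(T)\|_\Omega+2\|A^{1/2}\nabla\varphi\|+2c_F\alpha^{-1/2}\|\partial_t\varphi+\operatorname{div}(b\varphi)-c\varphi\|.
$$

**Lemma 3.2** (balance of forces). *For every cutoff, $|(\lambda-\mu,\varphi)|\le N(\varphi)\eta$.*

*Proof.* Testing (3.4) with $\varphi$ gives
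$$
(\lambda-\mu,\varphi)=\big[(e,\varphi)_\Omega\big]_0^T-(e,\partial_t\varphi+\operatorname{div}(b\varphi)-c\varphi)-(e_\sigma,\nabla\varphi)-(R,\varphi).
$$
Now use (3.3), $\|e\|\le c_F\alpha^{-1/2}\sqrt G$ and $|(R,\varphi)|\le\ell\|A^{1/2}\nabla\varphi\|$. ∎

**Theorem 3.3** (two-sided contact certificate). *Let the triple be admissible, $\varphi$ a cutoff, $\delta>0$, and $P\subset Q$ a measurable set containing $\{y\le\delta\}$. Define*
$$
\mu_P=\psi^+\mathbf 1_P,\qquad J=(\mu_P-\mu,\varphi),\qquad\mathcal B=J+N(\varphi)\eta+\frac{\eta^2}\delta,\qquad\mathcal B_1=\mathcal B+(\mu_P,1-\varphi).
$$
*Then*
$$
J-N(\varphi)\eta\le\int_{\mathcal C\triangle P}\psi^+\varphi=\int_Q|\lambda-\mu_P|\varphi\le\mathcal B, \tag{3.6}
$$
$$
\int_{\mathcal C\triangle P}\psi^+=\|\lambda-\mu_P\|_{L^1(Q)}\le\mathcal B_1. \tag{3.7}
$$
*If the triple is capped, then also $\int_Q|\lambda-\mu|\varphi\le2\mathcal B$ and $\|\lambda-\mu\|_{L^1(Q)}\le2\mathcal B_1$.*

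*Proof.* The equalities follow from Lemma 2.4(b). Let $\nu$ be any function with $0\le\nu\le\psi^+$ and $(\nu,y^+)\le\eta^2/2$.

*Step 1 (missed contact).* Since $y>\delta$ outside $P$,
$$
2\int_{Q\setminus P}\nu\le\eta^2/\delta. \tag{3.8}
$$

*Step 2 (false contact).* On $P$ the difference $\mu_P-\nu$ is nonnegative. Hence $|\mu_P-\nu|=\mu_P-\nu+2\nu\mathbf 1_{Q\setminus P}$ in $Q$. Integrate this against $\varphi$ and against $1$. By (3.8) and $\nu(1-\varphi)\ge0$,
$$
(\mu_P-\nu,\varphi)\le\int_Q|\mu_P-\nu|\varphi\le(\mu_P-\nu,\varphi)+\frac{\eta^2}\delta,
$$
$$
\int_Q|\mu_P-\nu|\le(\mu_P-\nu,\varphi)+(\mu_P,1-\varphi)+\frac{\eta^2}\delta.
$$

*Step 3 (assembly).* By (3.5) we may take $\nu=\lambda$. Lemma 3.2 gives $|(\mu_P-\lambda,\varphi)-J|\le N(\varphi)\eta$, which proves (3.6) and (3.7). For a capped triple we may also take $\nu=\mu$, and the triangle inequality gives the last claim. ∎

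The lower bound in (3.6) limits the overestimation:
$$
\mathcal B\le\int_{\mathcal C\triangle P}\psi^+\varphi+2N(\varphi)\eta+\frac{\eta^2}\delta. \tag{3.9}
$$
On a region where $\varphi=1$ and $\psi\ge\psi_0>0$, the set $\mathcal C\triangle P$ has Lebesgue measure at most $\mathcal B/\psi_0$. The weight $\psi^+$ reflects a real instability: for the heat operator, zero data give $\mathcal C=Q$, while any constant $f>0$ gives $\mathcal C=\emptyset$.

**Corollary 3.4** (given multiplier and time derivative). *For every admissible triple, $\|\lambda-\mu\|_{L^1}$ differs from the computable number $\|\mu_P-\mu\|_{L^1}$ by at most $\mathcal B_1$. If $\psi^+\le\psi_1$ for a constant $\psi_1$, then for $1\le p<\infty$*
$$
\big|\,\|\lambda-\mu\|_{L^p}-\|\mu_P-\mu\|_{L^p}\big|\le(\psi_1^{p-1}\mathcal B_1)^{1/p}.
$$
*In that case the time derivative is certified as well, through*
$$
\|\partial_te\|_{V^*}\le\|e_\sigma\|+c_F\big(\|\lambda-\mu\|+\|R\|+\|b\cdot\nabla e+ce\|\big). \tag{3.10}
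$$

*Proof.* Combine (3.7), the bound $|\lambda-\mu_P|\le\psi^+$ and the triangle inequality. Estimate (3.10) follows from (3.4) and needs no bound on $\psi^+$. ∎

The resulting lower bound can prove, without a reference solution, that a trained multiplier is wrong. This is relevant to the collapsed multipliers reported in [1].

### 3.3. Pointwise form

Let $L=-\Delta$, and suppose that $0<\psi_0\le\psi\le\psi_1$ on an open cylinder $O\subset Q$. There $(\Delta-\partial_t)z=\psi\mathbf 1_{\{z>0\}}$ is bounded, so $z$ is continuous. Define the heat ball and its mean by
$$
H_r=\{(s,\xi):0<s<r^2,\ |\xi|^2<2ds\log(r^2/s)\},
$$
$$
M_rw(t,x)=(4\pi r^2)^{-d/2}\int_{H_r}w(t-s,x-\xi)\frac{|\xi|^2}{4s^2}\,d\xi\,ds.
$$
Let $O_r=\{X:X-\overline{H_r}\subset O\}$. By Watson's mean value theorem [16], $M_r1=1$, and $w\le M_rw$ on $O_r$ for every continuous $w$ with $(\Delta-\partial_t)w\ge0$ in $O$.

Polar coordinates and the substitution $s=r^2e^{-a}$ show that the kernel of $M_r$ has $L^1_sL^2_\xi$ norm $C_dr^{-d/2}$, where
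$$
C_d=\frac{8^{1+d/4}\,\Gamma(2+d/4)}{d\,(4\pi)^{d/2}}\Big(\frac{d\,|B_1|}{d+4}\Big)^{1/2}.
$$
Write $Q_r^-(t,x)=[t-r^2,t]\times\overline{B_r(x)}$.

**Theorem 3.5** (inner and outer contact sets). *In this setting, for an admissible triple and $r>0$ put*
$$
P_r=\{X\in O_r:M_ry(X)\le\psi_1r^2+C_d\eta r^{-d/2}\},\qquad r_*^2=\frac{2d+1}{\psi_0}\big(\psi_1r^2+2C_d\eta r^{-d/2}\big).
$$
*Then*
$$
\{X:Q_{r_*}^-(X)\subset P_r\}\ \subset\ \mathcal C\cap O_r\ \subset\ P_r .
$$
*If $X\in\partial\mathcal C$ and $Q^-_{r_*}(X)\subset O_r$, then $Q^-_{r_*}(X)$ meets $\partial P_r$. The choice $r=\eta^{2/(d+4)}$ gives*
$$
r_*=\big((2d+1)(\psi_1+2C_d)/\psi_0\big)^{1/2}\,\eta^{2/(d+4)}.
$$

*Proof.* Apply the mean value inequality to $z$ and to $-z-\psi_1t$. This gives $z\le M_rz\le z+\psi_1r^2$. By (3.3), $|M_rz-M_ry|\le C_d\eta r^{-d/2}$. Hence $\mathcal C\cap O_r\subset P_r$, and $z\le\psi_0r_*^2/(2d+1)$ on $P_r$.

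Let $Q_{r_*}^-(t_0,x_0)\subset P_r$ and consider the classical nondegeneracy barrier
$$
w=z-\frac{\psi_0}{2d+1}\big(|x-x_0|^2+t_0-t\big).
$$
It satisfies $(\Delta-\partial_t)w\ge0$ in $\{z>0\}$. It is nonpositive on the parabolic boundary of the cylinder, and at the points of the cylinder where $z=0$. The maximum principle gives $z(t_0,x_0)=w(t_0,x_0)\le0$.

Finally, let $X\in\mathcal C$, and suppose that $Q_{r_*}^-(X)\subset O_r$ misses $\partial P_r$. This compact connected set then lies in the interior of $P_r$, and so do its small translates. Thus $X$ is interior to $\mathcal C$. ∎

## 4. Consistency, optimal rates and attainability

In this section the predicted set satisfies
$$
\{y\le\delta\}\subset P\subset\{y\le2\delta\}. \tag{4.1}
$$

### 4.1. Consistency

**Proposition 4.1** (consistency for measurable coefficients). *Consider a sequence of admissible triples and thresholds with $\delta\to0$ and $\eta/\delta\to0$. Then $\mathcal B\to0$ for each cutoff, and $\inf_\varphi\mathcal B_1\to0$. Along any sequence of capped triples with $\eta\to0$, we have $\mu\to\lambda$ in $L^2(Q)$ and $v\to u$ in $W$.*

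*Proof.* We have $P\setminus\mathcal C\subset\{0<z\le3\delta\}\cup\{e>\delta\}$. The measure of the first set tends to zero, and that of the second is at most $C\eta^2/\delta^2$. Together with (3.8), this gives $\mu_P\to\lambda$ in $L^1(Q)$. Then $\mathcal B\to0$ by (3.9), and $\mathcal B_1\to(\lambda,1-\varphi)$, which is arbitrarily small for suitable $\varphi$.

For capped triples, choose such thresholds. Theorem 3.3 gives $\mu\to\lambda$ in $L^1$, and hence in $L^2$ because $|\lambda-\mu|\le\psi^+$. Conclude with (3.3) and (3.10). ∎

### 4.2. The exponent 2/3

The best threshold will be $\delta=\eta^{4/3}$. This is smaller than the bound on the state error, so Chebyshev's inequality is of no use. We instead prove nondegeneracy in measure for the approximate state itself.

**Assumption 4.2** (nondegenerate load). On an open cylinder $O\subset Q$, the coefficients $A,b,c$ are Lipschitz in $x$ uniformly in $t$, and $\psi\in L^2(O)$, $\nabla\psi\in L^1(O)$, $\psi\ge\psi_0>0$.

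By (2.2) and interior $L^2$ regularity [17], $D^2z$ and $\partial_tz$ then belong to $L^2_{\rm loc}(O)$. The following weighted parabolic version of Caffarelli's estimate [10] is proved in Appendix A.

**Lemma 4.3** (weighted Hessian bound). *Under Assumption 4.2, let $\zeta$ be Lipschitz with compact support in $O$ and $0\le\zeta\le1$. For all $\varepsilon>0$,*
$$
\int\frac{\varepsilon|D^2z|^2}{\varepsilon^2+|\nabla z|^2}\zeta^2\le C\,\mathcal H(\zeta),
$$
*where $C$ depends only on $d$ and the coefficients, and*
$$
\mathcal H(\zeta)=\int_{\operatorname{supp}\zeta}\Big(|\nabla\psi|+(|z|+|\nabla z|+|D^2z|)(1+|\nabla\zeta|+|\partial_t\zeta|)\Big).
$$

**Theorem 4.4** (rate of the contact certificate). *Let Assumption 4.2 hold, let the triple be admissible, and let (4.1) hold with $0<\delta\le1$.*

*(a) For each cutoff $\varphi\in C_c^\infty(O)$, we have $\mathcal B\le C(\delta^{1/2}+\eta^2/\delta)$.*

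*(b) Suppose also that $O=Q$, $\psi\in L^\infty(Q)$ and $z\in L^\infty(0,T;W^{2,\infty}(\Omega))$. Then $\mathcal B_1\le C(\delta^{1/2}+\eta^2/\delta)$ for an explicit cutoff depending only on $\delta$ and $Q$.*

*The constants do not depend on the triple, $\delta$ or $P$. For $0<\eta\le1$ and $\delta=\eta^{4/3}$, both bounds are $O(\eta^{2/3})$. In particular, capped triples in case (b) satisfy*
$$
|\mathcal C\triangle P|+\|\lambda-\mu\|_{L^p(Q)}^p\le C_p\,\eta^{2/3},\qquad1\le p<\infty .
$$

*Proof.* We write $\lesssim$ and $O(\cdot)$ for bounds with such constants. Put $\kappa^2=\eta^2+\delta^{3/2}$ and $k=(3\delta-y)^+$. Then $k\ge\delta$ on $P$, and $k\le3\delta+|e|$ because $z\ge0$.

*Step 1 (localization).* We choose $\zeta$ as in Lemma 4.3 such that $\varphi\le\zeta^2$ and
$$
\int k^2(1+|\nabla\zeta|^2+|\partial_t\zeta|)\lesssim\kappa^2,\qquad N(\varphi)+N(\zeta^2)\lesssim\delta^{-1/4},\qquad\mathcal H(\zeta)\lesssim1. \tag{4.2}
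$$
In case (a), any fixed $\zeta$ equal to $1$ on $\operatorname{supp}\varphi$ will do, by (3.3).

In case (b), let $h=\delta^{1/2}$, $\omega(s)=\min\{1,(s/h-1)^+\}$, and
$$
\zeta=\omega(\min\{t,T-t\})\,\omega(\operatorname{dist}(x,\partial\Omega)),\qquad\varphi=\zeta^2 .
$$
The derivatives of $\zeta$ are $O(1/h)$, and $\{\zeta\ne1\}$ has measure $O(h)$. This gives the last two bounds in (4.2). Hardy's inequality gives $\int k^2|\nabla\zeta|^2\lesssim\delta^2/h+\|\nabla e\|^2\lesssim\kappa^2$. Finally, $\int k^2(1+|\partial_t\zeta|)\lesssim\delta^2+\max_t\|e(t)\|_\Omega^2\lesssim\kappa^2$.

*Step 2 (truncated energy balance).* Let $\chi=\psi-\lambda=\psi\mathbf 1_{\{z>0\}}$ on $O$. There
$$
\partial_ty+Ly=-\chi+(\mu-\lambda)-R-\operatorname{div}(A^{1/2}S). \tag{4.3}
$$
For $a\in\{0,3\delta\}$ define
$$
k_a=(a-y)^+,\qquad I_a=\int\chi k_a\zeta^2,\qquad Y_a=\int A\nabla k_a\cdot\nabla k_a\,\zeta^2,
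$$
and test (4.3) with $k_a\zeta^2$.

By (2.3) and (4.2), the time derivative contributes $\frac12\int k_a^2\,\partial_t(\zeta^2)=O(\kappa^2)$. On $\{k_a>0\}$ we have $y=a-k_a$, so
$$
\langle Ly,k_a\zeta^2\rangle=-Y_a+O(\kappa\sqrt{Y_a}+\kappa^2).
$$
Since $\|R\|+\|S\|\lesssim\eta$, the residuals contribute $O(\kappa\sqrt{Y_a}+\kappa^2)$.

For the multiplier term, write $k_a=a+y^--\min\{y^+,a\}$. We have
$$
|\mu-\lambda|y^+\le(\mu+\lambda)y^+,\qquad|\mu-\lambda|y^-\le\big((\psi^+-\mu)+(\psi^+-\lambda)\big)y^-.
$$
Lemma 3.2 and (3.5) therefore give $|(\mu-\lambda,k_a\zeta^2)|\le aN(\zeta^2)\eta+\eta^2\lesssim\kappa^2$. Altogether,
$$
|I_a-Y_a|\lesssim\kappa\sqrt{Y_a}+\kappa^2 .
$$
By (3.5), $I_0\le\eta^2/2$. Write $I=I_{3\delta}$, $Y=Y_{3\delta}$ and $Z=\int_{\{k>0\}}|\nabla z|^2\zeta^2$. Since $\nabla z=\nabla e-\nabla k$ on $\{k>0\}$, we obtain
$$
Y_0\lesssim\kappa^2,\qquad I+Z\lesssim Y+\kappa^2. \tag{4.4}
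$$

*Step 3 (passing to the exact solution).* Let $m=k-y^-=(3\delta-y^+)^+$. Then $0\le m\le\min\{k,3\delta\}$ and $\nabla m=-\mathbf 1_{\{0<y<3\delta\}}\nabla y$. Insert $y=z-e$ and integrate by parts:
$$
\begin{aligned}
Y-Y_0&=-\int A\nabla y\cdot\nabla m\,\zeta^2\\
&=\int\operatorname{div}(A\nabla z)\,m\zeta^2+2\int m\zeta\,A\nabla z\cdot\nabla\zeta+\int A\nabla e\cdot\nabla m\,\zeta^2 .
\end{aligned}
$$
We have $|\operatorname{div}(A\nabla z)|\lesssim|D^2z|+|\nabla z|$. The terms without $D^2z$ are $O(\kappa\sqrt Z+\eta\sqrt Y)$ by (4.2). With (4.4),
$$
Y\lesssim\int|D^2z|\,m\zeta^2+\kappa\sqrt Y+\kappa^2. \tag{4.5}
$$

*Step 4 (absorption).* The Hessian $D^2z$ vanishes a.e. on $\mathcal C$. Also $m^2\mathbf 1_{\{z>0\}}\le3\delta k\chi/\psi_0$ and $m^2\le9\delta^2\mathbf 1_{\{k>0\}}$. By Cauchy–Schwarz and Lemma 4.3,
$$
\int|D^2z|\,m\zeta^2\lesssim\Big(\int_{\{z>0\}}m^2\Big(\varepsilon+\frac{|\nabla z|^2}\varepsilon\Big)\zeta^2\Big)^{1/2}\lesssim\Big(\varepsilon\delta I+\frac{\delta^2}\varepsilon Z\Big)^{1/2}.
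$$
For $\varepsilon=\delta^{1/2}$, the right side is $\delta^{3/4}(I+Z)^{1/2}\lesssim\kappa\sqrt Y+\kappa^2$. Now (4.5) gives $Y\lesssim\kappa^2$, and (4.4) gives $I\lesssim\kappa^2$.

*Step 5 (conclusion).* It follows that
$$
\int_{P\setminus\mathcal C}\psi\varphi\le I/\delta\lesssim\delta^{1/2}+\eta^2/\delta.
$$
The part $\mathcal C\setminus P$ is bounded by (3.8), and $N(\varphi)\eta\lesssim\delta^{-1/4}\eta\le\delta^{1/2}+\eta^2/\delta$. So (3.9) gives the bound on $\mathcal B$. In case (b), $(\mu_P,1-\varphi)\lesssim h$, which gives the bound on $\mathcal B_1$. The last claim follows from Theorem 3.3 and $|\lambda-\mu|\le\|\psi\|_{L^\infty}$. ∎

Case (b) covers the Stefan benchmark of [1], where $\psi=1$. Case (a) covers its rising obstacle, where $\psi=4.6+8\sin\pi x$.

### 4.3. Optimality

**Proposition 4.5** (both exponents are sharp). *For each $d\ge1$ there is a problem with $L=-\Delta$ and $\psi=1$, and there are two families of feasible capped triples with $0<\eta\to0$, such that for some $c_*>0$:*

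*(i) in the first family, $\|\lambda-\mu\|_{L^p}^p\ge|\{v=g\}\setminus\mathcal C|\ge c_*\eta^{2/3}$ for $1\le p<\infty$;*

*(ii) in the second, the free boundary of $v$ contains a point at spatial distance at least $c_*\eta^{2/(d+4)}$ from that of $u$.*

*Each state $v$ is the exact solution of a second problem with the same $g$ and $u_0$ and a load in $[\frac12,2]$. All these problems satisfy the hypotheses of Theorem 4.4(b) with uniform bounds.*

By (i), no threshold improves the exponent $2/3$. Moreover, $v$ admits a certificate of size at most $\eta$ for both problems. So neither exponent can be improved by any reconstruction that uses only $v$, $g$, an upper bound for $\eta$ and these uniform bounds.

*Proof.* Take $\Omega=(-1,1)^d$, $T=1$, $z=\frac12(x_1^+)^2$, $g=-z$, $u_0=0$ and $f=-\mathbf 1_{\{x_1\le0\}}$. Then $u=0$, $\psi=1$ and $\lambda=\mathbf 1_{\{x_1\le0\}}$. Write $x=(x_1,x')$.

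*Step 1 (one cell).* Let $K=(-1,1)\times\Omega$. Choose $\gamma\in C_c^\infty(K)$ that is odd in $t$ and equals a nonzero function $\gamma_0(t,x')$ for $|x_1|\le\frac12$. Choose $\xi\in C_c^\infty(\Omega\cap\{x_1>\frac12\})$ with integral $1$. Put
$$
\widetilde z=\tfrac12\big((x_1-\gamma)^+\big)^2+a(t)\xi(x),
$$
$$
a(t)=\int_{-1}^t\!\int\gamma_0\,dx'\,ds-\int_\Omega\Big(\tfrac12\big((x_1-\gamma)^+\big)^2-z\Big)dx .
$$
After multiplying $\gamma$ by a small constant, $a$ belongs to $C_c^\infty(-1,1)$ and is small in $C^1$. Then $\widetilde z\ge0$, $\{\widetilde z=0\}=\{x_1\le\gamma_0\}$, and $\widetilde z-z$ has compact support in $K$. Furthermore,
$$
(\Delta-\partial_t)\widetilde z=\widetilde\psi\,\mathbf 1_{\{\widetilde z>0\}},\qquad\widetilde\psi:=(\Delta-\partial_t)\big(\tfrac12(x_1-\gamma)^2+a\xi\big),
$$
with $\widetilde\psi-1\in C_c^\infty(K)$ and $\frac12\le\widetilde\psi\le2$.

By the choice of $a$, the bounded function $\mathbf 1_{\{\widetilde z=0\}}-\mathbf 1_{\{z=0\}}-\partial_t\widetilde z$ has zero mean over $\Omega$ at each time. Solving a Neumann problem, write it as $\operatorname{div}\widetilde\tau$, where $\widetilde\tau\in L^2(K)^d$ has zero normal trace.

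*Step 2 (rescaling).* Place in $Q$ a number $n$ of disjoint copies of $K$, scaled by $h^2$ in time and $h$ in space, and centred on $\{x_1=0\}$. On each copy set $v=h^2(\widetilde z-z)$ and $\tau=h\widetilde\tau$ in the scaled variables. Set $v=0$ and $\tau=0$ elsewhere, and let $\mu=\mathbf 1_{\{v=g\}}$.

This triple is feasible and capped, with $R=0$, $\rho_c=0$ and $v(0)=u_0$. By scaling,
$$
\eta^2=\|\tau+\nabla v\|^2=c_1nh^{d+4},\qquad|\{v=g\}\setminus\mathcal C|=c_2nh^{d+2},
$$
with $c_1,c_2>0$. The free boundary is displaced by $h\max|\gamma_0|$. Taking $n$ of order $h^{-(d+1)}$ gives (i), and $n=1$ gives (ii).

Finally, let $\psi_h$ be the rescaled $\widetilde\psi$ on each copy and $1$ elsewhere. Then $v$ solves the problem with forcing $f+1-\psi_h$. We have $\|\nabla\psi_h\|_{L^1}\le Cnh^{d+1}\le C$, and $v-g$ is bounded in $L^\infty(0,T;W^{2,\infty}(\Omega))$. ∎

### 4.4. Attainability

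**Proposition 4.6** (neural triples with small certificate). *Let $B$ be a Lipschitz mask, positive in $\Omega$ and zero on $\partial\Omega$. Under Assumptions 2.1–2.3, the infimum of $\eta$ over the capped triples $(BN_1,N_2,\min\{N_3^2,\psi^+\})$, with $\tanh$ networks $N_i$, is zero.*

*Proof.* Choose $v_n\to u$ in $W$, smooth on $\overline Q$ and vanishing near the lateral boundary, and put $e_n=u-v_n$. Since $\partial_te_n+b\cdot\nabla e_n+ce_n\to0$ in $V^*$, it equals $\operatorname{div}q_n$ with $\|q_n\|\to0$.

The capped triple $(v_n,\sigma+q_n,\lambda)$ has $R=0$, so its flux lies in $L^2(0,T;H(\operatorname{div};\Omega))$. Its constitutive and initial residuals tend to zero, and $\rho_c^2\to(\lambda,z)=0$.

On capped triples, $\eta$ is continuous in $H^1(Q)\times L^2(0,T;H(\operatorname{div};\Omega))\times L^2(Q)$. Networks approximate smooth functions in $C^1(\overline Q)$ [18, Thm. 3]. By density of smooth functions, they therefore approximate $v_n/B$ in $H^1(Q)$, $\sigma+q_n$ in $L^2(0,T;H(\operatorname{div};\Omega))$, and $\sqrt\lambda$ in $L^4(Q)$. The corresponding neural triples converge to $(v_n,\sigma+q_n,\lambda)$ in the product space. ∎

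## 5. Verified evaluation

Theorems 3.3, 3.5 and 4.4 use $\eta$ only as an upper bound. They remain true for any $\overline\eta\ge\eta$, such as the value given by the cellwise upper sums of [1, Sec. 5].

The densities in $\eta^2$ are continuous functions of the data, the network outputs and their first derivatives. In particular, no derivative of $\max\{v,g\}$ occurs, so a cell on which the sign of $v-g$ is unresolved does not need two derivative branches.

For $P$ one may take the union of the cells whose enclosure of $y$ has lower endpoint at most $\delta$. This is valid on any partition. It satisfies (4.1) once those enclosures have width at most $\delta$. Upper and lower cell sums for $J$ then make both sides of (3.6) finite computations.

## 6. Conclusions

The residuals that certify state and flux also certify the multiplier and the contact set, from above and from below. The only additional data needed is the load $\psi^+$, which is known from $f$ and $g$. For nondegenerate loads, the contact set is determined to order $\eta^{2/3}$ in measure. For the heat operator it is also enclosed up to a layer of width $O(\eta^{2/(d+4)})$. Neither order can be improved.

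**Limitations.** The contact certificate requires Assumption 2.3, which Theorem 3.1 does not. The efficiency bound (3.1) refers to an error measure that includes the contact terms. The constants in Theorem 4.4 are not explicit, although they never enter a certificate. We report no computations.

**Outlook.** In the setting of Theorem 4.4(b), (3.10) gives $\|\partial_te\|_{V^*}=O(\eta^{1/3})$ for capped triples. We do not know the optimal exponent in this norm, nor the optimal contact rate for measurable coefficients.

## Appendix A. Properties of the exact solution

### A.1. Proof of Lemma 2.4

(a) Testing (2.1) with $u+\varphi$, $\varphi\ge0$, gives $\lambda\ge0$. Now let $0\le\varphi\in C_c^\infty(Q)$ and $\beta_\varepsilon(s)=(1-s/\varepsilon)^+$. A small positive multiple of $\varphi(1-\beta_\varepsilon(z))$ lies below $z$, so it may be subtracted from $u$ in (2.1). With (2.2), this gives
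$$
\langle\lambda,\varphi\rangle\le\langle\lambda,\varphi\beta_\varepsilon(z)\rangle\le\langle\psi^+,\varphi\rangle+\langle\partial_tz+Lz,\varphi\beta_\varepsilon(z)\rangle .
$$
By (2.3) and $\beta_\varepsilon'\le0$, the last term is at most
$$
\varepsilon\|\partial_t\varphi\|_{L^1}+\int_Q\beta_\varepsilon(z)\big(A\nabla z\cdot\nabla\varphi+(b\cdot\nabla z+cz)\varphi\big).
$$
This tends to zero as $\varepsilon\downarrow0$, because $z$ and $\nabla z$ vanish a.e. on $\mathcal C$. Such $\varphi$ are dense in the nonnegative cone of $V$, so $\lambda\le\psi^+$.

(b) By (a), $\lambda\in L^2(Q)$. Testing (2.1) with $u-\min\{z,\varphi\}$ shows that $\lambda=0$ a.e. outside $\mathcal C$. On $Q\setminus\Gamma$,
$$
\partial_tz-\operatorname{div}(A\nabla z)=h:=\lambda-\psi-b\cdot\nabla z-cz\in L^2_{\rm loc}.
$$
It suffices to show that $h=0$ a.e. on $\mathcal C$. Then $\psi=\lambda\ge0$ there, and so $\lambda=\psi^+$ there.

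Let $Q_r=(-r^2,r^2)\times B_r$. Almost every $(t_0,x_0)\in\mathcal C\setminus\Gamma$ is a density point of $\mathcal C$ and an $L^2$ Lebesgue point of $h$ with respect to these cylinders. At such a point put
$$
z_r(s,\xi)=r^{-2}z(t_0+r^2s,x_0+r\xi).
$$
Define $h_r$ and $A_r$ in the same way, without the factor $r^{-2}$. Then $\partial_sz_r-\operatorname{div}(A_r\nabla z_r)=h_r$. As $r\to0$, we have $h_r\to h(t_0,x_0)$ in $L^2(Q_1)$ and $\omega_r:=|Q_1\cap\{z_r\ne0\}|\to0$.

Let $a(r)=\|z_r\|_{L^2(Q_1)}$. Caccioppoli's inequality and the parabolic Sobolev inequality [17] give, for small $r$,
$$
\|\nabla z_r\|_{L^2(Q_{1/2})}+\|z_r\|_{L^{2+4/d}(Q_{1/2})}\le C(a(r)+1).
$$
By scaling and Hölder's inequality,
$$
a(r/2)\le C\|z_r\|_{L^2(Q_{1/2})}\le C\omega_r^{1/(d+2)}(a(r)+1).
$$
Hence $a(r)\to0$ along dyadic radii, and $\|\nabla z_r\|_{L^1(Q_{1/2})}\le C\omega_r^{1/2}\to0$. Passing to the limit in the rescaled equation, in the sense of distributions, gives $h(t_0,x_0)=0$. ∎

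### A.2. Proof of Lemma 4.3

Let $\Phi(p)=\int_0^{|p|}\arctan(s/\varepsilon)\,ds$ on $\mathbb R^d$, and denote its partial derivatives by subscripts. It is smooth, with $0\le\Phi\le\frac\pi2|p|$ and $|\Phi'|\le\frac\pi2$. Each $\Phi_i(p)$ has the sign of $p_i$. The radial and tangential eigenvalues of $\Phi''$ are $\varepsilon/(\varepsilon^2+|p|^2)$ and $\arctan(|p|/\varepsilon)/|p|$, so
$$
\frac{\varepsilon}{\varepsilon^2+|p|^2}\,I\le\Phi''(p)\le\min\Big\{\frac1\varepsilon,\frac\pi{2|p|}\Big\}I. \tag{A.1}
$$

Put $q=\psi+b\cdot\nabla z+cz$. The spatial difference quotients $p_i=D_i^hz$ satisfy, near $\operatorname{supp}\zeta$,
$$
\partial_tp_i-\operatorname{div}(A\nabla p_i+E_i)=D_i^h\lambda-D_i^hq,\qquad E_i=(D_i^hA)\nabla z(\cdot+he_i).
$$
Since $\lambda,z\ge0$ and $\lambda z=0$, we have $D_i^h\lambda\,D_i^hz\le0$ for each $i$. Test with $\Phi_i(p)\zeta^2$ and drop the multiplier term. Summing over repeated indices,
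$$
\begin{aligned}
\int\Phi_{ij}(p)(A\nabla p_i+E_i)\cdot\nabla p_j\,\zeta^2\le{}&\int\Phi(p)\,\partial_t(\zeta^2)-\int\Phi_i(p)(A\nabla p_i+E_i)\cdot\nabla(\zeta^2)\\
&-\int\Phi_i(p)\,D_i^hq\,\zeta^2 .
\end{aligned}
$$
Let $h\to0$ with $\varepsilon$ fixed. Locally, $p\to\nabla z$ in $L^2(H^1)$, $E_i\to(\partial_iA)\nabla z$ in $L^2$, and $D_i^hq\to\partial_iq$ in $L^1$. Since $\Phi'$ and $\Phi''$ are bounded and continuous, the inequality passes to the limit. Its right side is then at most $C\mathcal H(\zeta)$, uniformly in $\varepsilon$.

Apply Young's inequality in the positive quadratic form $\Phi''$. The integrand on the left is at least
$$
\Big(\frac\alpha2\,\Phi_{ij}\nabla p_i\cdot\nabla p_j-\frac1{2\alpha}\Phi_{ij}E_i\cdot E_j\Big)\zeta^2 .
$$
In the limit $|E_i|\le C|p|$, so $\Phi_{ij}E_i\cdot E_j\le C|\nabla z|$ by (A.1). This term therefore also contributes at most $C\mathcal H(\zeta)$. The lower bound in (A.1) completes the proof. ∎
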